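# The Breakdown Point of Evolving Mean Shift: Noise Robustness from Point Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much noise the evolving mean shift (EMS) algorithm tolerates. Consider a cluster of m points with diameter D₀, together with k arbitrary points, and a Gaussian kernel of bandwidth at least CD₀. If 4k²(k−1) < m²(m−1), the cluster stays within CD₀ of its initial centroid forever. The constant C depends only on the relative margin in this inequality. If the inequality is reversed, the displacement can exceed any multiple of the bandwidth. The worst-case breakdown point is therefore asymptotically 1/(1+∛4) ≈ 38.6%, and shorter steps raise it towards 50% along a curve that we compute exactly. By contrast, one noise point can carry the limit of blurring mean shift arbitrarily far. The guarantee extends to adaptive bandwidths that are Lipschitz in position and obey the same lower bound. With a fixed bandwidth and a stopping criterion, it also extends to several widely separated clusters.

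## 1 Introduction

Mean shift (MS) and blurring mean shift (BMS) find clusters by repeated local averaging [1, 2]. The EMS algorithm of Zhao, Yang, Tao and Liu [3] uses the same kind of average, but in each iteration it moves only the point that offers the largest energy reduction. Its authors argue that this rule deals with noise first, before the noise can mislead the other points. Their theorems concern energy descent and speed, and the robustness claim is not proved.

Later work establishes the convergence of BMS [4, 5] and of the clusters formed by moving single points in random order [6]. Blurring has also been proposed for robust location estimation, with a central limit theorem and simulations in support [7]. None of these results bounds the effect of arbitrary contamination. The standard measure of that effect is the breakdown point, the fraction of arbitrary points at which the error becomes unbounded [8].

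A decaying kernel does not settle the matter. Noise can shift an MS mode by an amount proportional to the bandwidth, however tight the cluster is. Under Gaussian BMS, weak attractions accumulate and the error has no bound at all (section 4).

In this paper, we show that point selection removes both effects. We believe this is the first determination of a breakdown point for EMS. The main results are as follows.

First, let each move be γ times the EMS vector, with 0 < γ < 2. For the Gaussian kernel and any noise fraction below

$$\varepsilon^*(\gamma)=\frac{1}{1+(1-\gamma/2)^{-2/3}},\tag{1}$$

a cluster moves by at most a constant times its own diameter, provided that the bandwidth exceeds a constant times that diameter. The constants do not depend on the sample size, dimension, bandwidth, noise locations or number of iterations.

Second, Eq. 1 is sharp. Above it, a cluster can crawl towards distant noise while the noise stays still. We obtain the threshold for finite samples. For example, with γ = 1 and 100 points in all, 38 noise points are tolerated and 39 are not.

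Third, the same threshold holds for a class of other kernels. The positive result also allows the bandwidths to change in every iteration, subject to a lower bound and a Lipschitz condition.

Lastly, with a fixed Gaussian bandwidth and a stopping criterion, the positive result holds for several widely separated clusters at once.

We select points by the energy reduction guaranteed by their EMS vectors, which is a Gauss–Southwell–Lipschitz rule [9]. For a fixed Gaussian kernel and γ = 1, we prove that the exact reduction gives the same threshold.

The closest earlier idea comes from sparse approximation, where greedy pursuit is known to select only correct atoms under incoherence conditions [10, 11]. Those results concern a fixed quadratic energy. Here the weights evolve, clean points are eventually selected, and their drift must be controlled for all time. Our use of the sum of squares of a core of points as a Lyapunov function has a precedent in [12], for a process that replaces the most extreme point by a random one.

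## 2 Energy Function

For points $x_1,\dots,x_N\in\mathbb R^d$ with bandwidths $h_i$, the Gaussian energy of [3] with shrinking factor $h^2$ is, up to a constant multiple,

$$E=\frac12\sum_i\sum_{j\ne i}h_i^2\Big(1-e^{-|x_i-x_j|^2/h_i^2}\Big).$$

It gives the symmetric weights

$$w_{ij}=\tfrac12\Big(e^{-|x_i-x_j|^2/h_i^2}+e^{-|x_i-x_j|^2/h_j^2}\Big).\tag{2}$$

We define the total weight, force, EMS vector and gain of point i as

$$p_i=\sum_{j\ne i}w_{ij},\qquad F_i=\sum_{j\ne i}w_{ij}(x_j-x_i),\qquad v_i=\frac{F_i}{p_i},\qquad G_i=\frac{|F_i|^2}{p_i}.\tag{3}$$

Each term of E is concave in the squared distance. With the bandwidths held fixed, moving $x_i$ by $\gamma v_i$ therefore lowers E by at least

$$\sum_{j\ne i}w_{ij}\big(|x_i-x_j|^2-|x_i+\gamma v_i-x_j|^2\big)=\gamma(2-\gamma)G_i.\tag{4}$$

More generally, we allow $w_{ij}=w(x_i,x_j)$ for any symmetric function $w:\mathbb R^d\times\mathbb R^d\to(0,1]$ with $w(x,x)=1$. We call w **η-regular at scale ℓ** if, for all z and all x, x′ with $|x-x'|\le\ell$,

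$$\begin{aligned}|w(x',z)-w(x,z)|&\le\eta,\\ |w(x',z)-w(x,z)|\,|z-x|&\le\eta\big(w(x,z)|z-x|+|x-x'|\big).\end{aligned}\tag{5}$$

In words, nearby points feel nearly the same forces. Section 3.3 verifies this condition for concrete kernels.

## 3 Noise Robustness of the EMS Algorithm

We analyze the following procedure. The step of [3] is γ = 1.

---

**Algorithm 1** EMS with step factor γ ∈ (0, 2)

**Input:** Points $x_1,\dots,x_N$
**Output:** The sequence of evolved datasets

- Compute Eq. 3 with the current weight function.
- Select a point i of largest gain, breaking ties arbitrarily.
- Replace $x_i$ by $x_i+\gamma v_i$.
- Optionally change the weight function, and repeat.

---

For $m\ge2$ clean points and $k\ge0$ noise points, put

$$\rho=\rho(k,m)=\sqrt{\frac{k^2(k-1)}{m^2(m-1)}}.$$

The threshold is $\rho=1-\gamma/2$. Section 3.1 studies a single iteration, sections 3.2 and 3.3 prove robustness below the threshold, and section 3.4 proves breakdown above it. Sections 3.5 and 3.6 treat exact energy reduction and several clusters.

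### 3.1 Point Selection

Fix one iteration. Let I be a set of $m\ge2$ points with centroid μ and diameter D, and let O be the remaining $k<m$ points. Assume that w is η-regular at scale D. For $j\in O$, write $r_j=|x_j-\mu|$ and $a_j=w(\mu,x_j)$. Given an upper bound G on all gains, set

$$W=\sum_{j\in O}a_j,\qquad P=\sum_{j\in O}a_jr_j,\qquad q=m-1+W,\qquad\theta=\sqrt{G/q}.$$

Note that $W\le k\le m-1\le q\le2m$. Unless stated otherwise, $o(1)$ denotes a quantity bounded by a function of η alone that tends to zero with η.

The quantity P adds up the sizes of all pulls exerted by the noise. The first lemma shows that the noise cannot pull hard without having a large gain itself.

**Lemma 1** *If η is below an absolute constant, then $D\le3\theta$ and*

$$P/q\le(\sigma+o(1))\theta,\qquad\text{where }\ \sigma=\min\{k/m,\ \rho+\sqrt{W/m}\}.\tag{6}$$

*Moreover, every $l\in I$ satisfies $p_l=(1+o(1))q$ and*

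$$|v_l-(1+1/q)(\mu-x_l)|\le P/q+o(\theta).\tag{7}$$

*Proof.* By Eq. 5, the weights within I are at least $1-\eta$. For $l\in I$ and $j\in O$, it also gives

$$|w_{lj}-a_j|\le\eta,\qquad|w_{lj}-a_j|\,|x_j-x_l|\le\eta(a_jr_j+2D).\tag{8}$$

Hence $|p_l-q|\le2\eta q$. Put $b=\sum_{j\in O}a_j(x_j-\mu)$, so that $|b|\le P$. Then

$$|F_l-(q+1)(\mu-x_l)-b|\le\eta(P+3qD).\tag{9}$$

We next test the forces on the noise against the outward directions $u_j=(x_j-\mu)/r_j$, with $u_j=0$ if $r_j=0$. By symmetry of the weights, a pair $j,j'\in O$ contributes

$$-w_{jj'}(x_j-x_{j'})\cdot(u_j-u_{j'})$$

to $\sum_{j\in O}F_j\cdot u_j$. This is nonpositive, because $u_j$ is a subgradient of the convex function $|x-\mu|$ at $x_j$. For the pairs between I and O, use Eq. 8 and $\sum_{l\in I}(x_j-x_l)\cdot u_j=mr_j$. We obtain

$$m\big((1-\eta)P-2\eta kD\big)\le-\sum_{j\in O}F_j\cdot u_j\le\sum_{j\in O}\sqrt{Gp_j}\le\Big(Gk\sum_{j\in O}p_j\Big)^{1/2}.\tag{10}$$

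Here $\sum_{j\in O}p_j\le k(k-1)+mW+\eta mk$. The ratio

$$\frac{k\,(k(k-1)+mW)}{m^2(m-1+W)}$$

is at most $k^2/m^2$, since $W\le k<m$. It is also at most $\rho^2+W/m$, so it is at most $\sigma^2$. Dividing Eq. 10 by mq yields

$$(1-\eta)P/q\le\theta\sqrt{\sigma^2+\eta}+2\eta D.\tag{11}$$

For $l\in I$ we have $|F_l|\le\sqrt{Gp_l}\le(1+\eta)q\theta$. Apply Eq. 9 to two points of I at distance D, subtract, and use Eq. 11. This gives $D\le2\theta+o(\theta+D)$, hence $D\le3\theta$. Now Eq. 11 implies Eq. 6. Finally $v_l=F_l/q+o(\theta)$, so Eq. 9 implies Eq. 7. ∎

Fix a margin $\delta\in(0,1)$. Choose $\beta>0$ with $\sqrt{2\beta}+12\beta\le\delta/4$, and put $A=32/(\beta\delta)$. For $i\in I$, let $\mu_i$ be the centroid of $I\setminus\{i\}$.

**Lemma 2** *Suppose that $\rho\le1-\gamma/2-\delta$, that η is small enough in terms of δ, and that the selected point i belongs to I. Then $D\le4|v_i|$, the largest gain is at most $512mD^2/\delta^2$, and at least one of the following holds:*

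*(a) more than βm points of O lie within distance AD of μ;*

*(b) $|x_i+v_i-\mu_i|\le(1-\gamma/2-\delta/2)\,|v_i|$.*

*Proof.* Take G to be the largest gain. If $G=0$, then $D=0$ and $v_i=0$, and the claims hold. Otherwise the selection rule gives

$$|v_i|=(1+o(1))\theta.\tag{12}$$

This is our only use of the rule. In particular, $D\le3\theta\le4|v_i|$.

We claim that $\kappa=1-k/m$ is at least δ/4. This is clear if $\kappa\ge1/2$. If not, $(k-1)/(m-1)\ge1-2\kappa$ gives

$$1-\delta\ge\rho^2\ge(1-\kappa)^2(1-2\kappa)\ge1-4\kappa.$$

Eqs. 6, 7 and 12 now give $\theta\le2D+(1-\delta/4+o(1))\theta$. Thus $\theta\le16D/\delta$, which proves the bound on $G=q\theta^2$. They also give $P\le q\theta\le32mD/\delta$.

The points of O farther than AD from μ therefore contribute at most $P/(AD)\le\beta m$ to W. If (a) fails, then $W\le2\beta m$. Consequently

$$\sigma\le\rho+\sqrt{2\beta},\qquad\Big|\frac1q-\frac1{m-1}\Big|\le\frac{2\beta m}{(m-1)^2}\le4\beta.$$

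Since $\mu_i-x_i=(1+\frac1{m-1})(\mu-x_i)$ and $D\le3\theta$, Eqs. 6 and 7 yield

$$|x_i+v_i-\mu_i|\le\big(\rho+\sqrt{2\beta}+12\beta+o(1)\big)\theta.$$

Together with Eq. 12 and the choice of β, this proves (b). ∎

### 3.2 Robustness below the Threshold

In case (b) the move contracts the cluster, and this contraction pays for the motion of its centroid. In case (a) we count the nearby noise as part of the cluster, which can happen only a bounded number of times.

**Theorem 1** *For every $\delta\in(0,1)$ there are $\eta>0$ and C, depending only on δ, with the following property. Let the dataset consist of a set $I_0$ of $m\ge2$ points with diameter $D_0$ and of k arbitrary points, where*

$$\rho(k,m)\le1-\gamma/2-\delta.$$

*Suppose that the weight function of each iteration is η-regular at scale $CD_0$. Then, throughout Algorithm 1:*

*(i) every point of $I_0$ stays within $CD_0$ of the initial centroid of $I_0$;*

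*(ii) a point of $I_0$ is selected only when all gains are at most $CmD_0^2$;*

*(iii) for $0<\epsilon\le1/2$, points of $I_0$ are moved at most $C\gamma^{-1}m\ln(1/\epsilon)$ times in total while the diameter of $I_0$ exceeds $\epsilon D_0$.*

*Proof.* The hypothesis implies $k<m$. For the analysis we maintain a *core* I, initially $I_0$.

Whenever a core point is selected and case (a) of Lemma 2 holds, we add the points described there to the core. We then apply the lemma again, before making the move. Enlarging the core does not increase ρ. Each enlargement adds more than βm points, so there are at most 1/β enlargements. They divide the run into phases in which the core is fixed and every move of a core point satisfies (b).

Consider one phase, with core size $n\le2m$, and let $V=\sum_{l\in I}|x_l-\mu|^2$. Moves outside the core change neither V nor μ. For $i\in I$,

$$V=\sum_{l\in I\setminus\{i\}}|x_l-\mu_i|^2+\frac{n-1}{n}|x_i-\mu_i|^2.$$

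Suppose that i is moved, and write $e=x_i+v_i-\mu_i$. By (b), the change in $|x_i-\mu_i|^2$ is

$$2\gamma\,e\cdot v_i-\gamma(2-\gamma)|v_i|^2\le-\gamma\delta|v_i|^2.\tag{13}$$

Denoting new values by a prime, we have

$$V-V'\ge\tfrac12\gamma\delta|v_i|^2,\qquad V\le nD^2\le16n|v_i|^2.\tag{14}$$

It follows that $\sqrt V-\sqrt{V'}\ge\gamma\delta|v_i|/(16\sqrt n)$, and hence

$$|\mu'-\mu|=\frac{\gamma|v_i|}{n}\le\frac{16}{\delta}\Big(\sqrt{V/n}-\sqrt{V'/n}\Big).\tag{15}$$

Put the origin at the initial centroid of $I_0$. Suppose that the core starts the phase within distance R of the origin. At that time $\sqrt{V/n}\le R$. Summing Eq. 15, the centroid travels a path of length at most $16R/\delta$ during the whole phase.

The moved point does not get farther from the centroid, by Eq. 13 and the identity $x_i-\mu=\frac{n-1}{n}(x_i-\mu_i)$. Any other core point gets farther by at most $|\mu'-\mu|$. The core therefore stays within $2R+16R/\delta$ of its centroid, and so within $35R/\delta$ of the origin. After an enlargement it lies within $105AR/\delta$ of the origin.

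By induction, the core always lies within $(105A/\delta)^{1+1/\beta}D_0$ of the origin. If C is at least twice this coefficient, the regularity needed for Lemma 2 holds at every step of the induction. This proves (i). After increasing C, the gain bound of Lemma 2 gives (ii).

By Eq. 14, each core move multiplies V by at most $1-\gamma\delta/(64m)$. Thus $V\le m\epsilon^2D_0^2$ after $O_\delta(\gamma^{-1}m\ln(1/\epsilon))$ core moves of a phase. Each later core move with $D>\epsilon D_0$ lowers V by at least $\gamma\delta\epsilon^2D_0^2/32$, so the phase has at most $32m/(\gamma\delta)$ such moves. Summing over the phases proves (iii). ∎

The algorithm does not need to know $I_0$. The theorem applies to every subset of the required size, so the tails of a cluster may simply be counted as noise.

### 3.3 Kernels and Adaptive Bandwidths

**Lemma 3** *For every $\eta>0$ there is $c>0$ such that the following holds. If $h_i\ge h$ and $|h_i-h_j|\le|x_i-x_j|$ for all i and j, then the weights of Eq. 2 come from a function that is η-regular at scale ch.*

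*Proof.* The function $H(x)=\min_i(h_i+|x-x_i|)$ is 1-Lipschitz, is at least h, and satisfies $H(x_i)=h_i$. Define $w(x,z)$ by Eq. 2 with bandwidths $H(x)$ and $H(z)$.

Fix z. It suffices to verify Eq. 5 for each of the two exponentials. Each has the form $\exp(-|z-x|^2/B(x)^2)$, where $B\ge h$ is 1-Lipschitz. Put

$$s=\frac{|x-x'|}{B(x)},\qquad t=\frac{|z-x|}{B(x)},\qquad t'=\frac{|z-x'|}{B(x')}.$$

For $0<s\le c\le1/2$ we have $|t'-t|\le2s(1+t)$.

If $t\le s^{-1/3}$, then $|t'^2-t^2|\le24s^{1/3}$. For small c the two values differ by at most $\eta e^{-t^2}$, which gives Eq. 5.

If $t>s^{-1/3}$ and c is small, then $t'\ge t/2$, and both values are at most $e^{-t^2/4}\le\eta t^{-4}\le\eta\min\{1,s/t\}$. This again gives Eq. 5. ∎

Theorem 1 therefore holds for Gaussian EMS with any fixed bandwidth $h\ge CD_0$, after increasing C. It also holds for any changing bandwidths that satisfy Lemma 3 with this h. One example is the larger of h and the current distance to a nearest neighbor of fixed rank.

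Other kernels are easier. Let $w(x,z)=\psi(|x-z|/h)$ with $\ln\psi$ Lipschitz. Then $|w(x',z)-w(x,z)|\le\eta w(x,z)$ whenever $|x-x'|/h$ is small enough. So Theorem 1 applies for $h\ge CD_0$, with C now depending also on ψ.

### 3.4 Breakdown above the Threshold

Let $w(x,z)=\psi(|x-z|/h)$ with h fixed. Assume either that $\psi(s)=e^{-s^2}$, or that $\ln\psi$ is Lipschitz and $s\psi(s)\to0$ as $s\to\infty$. The second class includes $e^{-s}$ and $(1+s^2)^{-a}$ for $a>1/2$.

**Theorem 2** *Suppose that $\rho(k,m)>1-\gamma/2$. Let $I_0$ consist of m equally spaced points on a line, with diameter $D_0>0$. For every B, if $h/D_0$ is large enough in terms of B, k, m, γ and ψ, then k coincident noise points can be placed so that Algorithm 1 moves the centroid of $I_0$ by more than Bh.*

*Proof.* We exhibit a stable motion in which the rearmost clean point repeatedly jumps to the front. Scale so that $h=1$, and work on the line. The hypothesis implies $k\ge2$. Put $\varphi(s)=s\psi(s)$. In this proof $o(1)$ refers to $s\to\infty$. For both kinds of kernel, $\varphi(s)\to0$, and $\psi(s')/\psi(s)\to1$ when $s'-s=O(\varphi(s))$.

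Let μ be the clean centroid and let the noise be at $\mu+s$. Describe the clean points by

$$y_l=k+\frac{m(\mu-x_l)}{\varphi(s)},\qquad\text{so that }\sum_ly_l=mk.$$

Uniformly for bounded y, a clean point has $F_l=\varphi(s)(y_l+o(1))$ and $p_l=m-1+o(1)$. A noise point has $|F_j|=\varphi(s)(m+o(1))$ and $p_j=k-1+o(1)$. Hence

$$\frac{G_l}{\varphi(s)^2}=\frac{y_l^2}{m-1}+o(1),\qquad\frac{G_j}{\varphi(s)^2}=\frac{m^2}{k-1}+o(1).\tag{16}$$

Move clean point 1, and relabel cyclically so that it becomes point m. The new vector is $Ty+o(1)$, where

$$Ty=\Big(y_2+\frac{\gamma y_1}{m-1},\ \dots,\ y_m+\frac{\gamma y_1}{m-1},\ (1-\gamma)y_1\Big).$$

The map T preserves the sum of the coordinates, so the error has sum zero. A fixed point of T with sum mk is

$$y^*_l=\frac{k}{1-\gamma/2}\Big(1-\gamma\,\frac{l-1}{m-1}\Big).$$

We have $|y_l^*|<y_1^*$ for $l>1$. The hypothesis $\rho>1-\gamma/2$ says exactly that

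$$\frac{(y_1^*)^2}{m-1}>\frac{m^2}{k-1}.$$

By Eq. 16, there is $\zeta\in(0,y_1^*/2)$ such that point 1 is selected whenever $|y-y^*|\le\zeta$ and s is large.

To prove stability, let z have sum zero. Direct expansion gives

$$|Tz|^2=|z|^2-\gamma(2-\gamma)\frac{m}{m-1}z_1^2.$$

If m successive applications of T preserve the norm, each is a cyclic shift of a vector with first coordinate zero, and so $z=0$. Thus $\|T^m\|<1$ on this subspace, and $K=\sum_{n\ge0}\|T^n\|$ is finite there.

Choose $s_0$ so large that, for $s\ge s_0$ and $|y-y^*|\le\zeta$, point 1 is selected, $F_1\ge\varphi(s)y_1^*/4$, and the error has norm at most ζ/K.

Start from $y=y^*$ and $s=M>s_0$. By induction, $|y-y^*|\le\zeta$ for as long as $s\ge s_0$. During this time the noise does not move. Each iteration lowers s by at least a positive constant times $\min_{[s_0,M]}\varphi$. The clean centroid therefore advances by more than $M-s_0$.

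The starting points are equally spaced, with diameter $\gamma y_1^*\varphi(M)/m$. Since φ is continuous and positive on $[1,\infty)$ and tends to zero, every small $D_0$ equals this diameter for some $M\ge1$. Moreover $M\to\infty$ as $D_0\to0$, so eventually $M-s_0>B$. ∎

The displacement is thus unbounded both for a fixed clean sample as h grows and for a fixed h as the sample shrinks. For $\gamma\le1$ the convex hull of the data never grows, so the cluster does not return.

Call (k, m) *tolerated* if there is a C such that Theorem 1(i) holds for all datasets and all $h\ge CD_0$. This is breakdown in the sense of [8], taken in the worst case over clean samples and admissible bandwidths. For the kernels of this section, (k, m) is tolerated if $\rho<1-\gamma/2$ and is not tolerated if $\rho>1-\gamma/2$. Since ρ is asymptotic to $(k/m)^{3/2}$, the largest tolerated noise fraction tends to Eq. 1.

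### 3.5 Selection by the Exact Energy Reduction

Let $\Delta_i$ be the exact decrease of E caused by moving point i.

**Theorem 3** *For the Gaussian kernel with a fixed bandwidth and γ = 1, Theorem 1 (with $h\ge CD_0$) and Theorem 2 remain true when the selected point maximizes $\Delta_i$.*

*Proof.* Scale so that $h=1$. By Eq. 4, $\Delta_j\ge G_j$ for every j. When point i moves, its weights become $w'_{ij}=w_{ij}e^{t_j}$, where $t_j=2v_i\cdot(x_j-x_i)-|v_i|^2$. Since $\sum_{j\ne i}w_{ij}t_j=G_i$,

$$\Delta_i-G_i=\sum_{j\ne i}w_{ij}(e^{t_j}-1-t_j)\le\sum_{j\ne i}t_j(w'_{ij}-w_{ij}).\tag{17}$$

In the configuration of Theorem 2, $t_j=O(\varphi(s)^2)$ within a group. Between the groups, $t_j=O(s\varphi(s))$ and $w_{ij}=O(e^{-s^2})$. So Eq. 16 holds with Δ in place of G, and that proof is unchanged.

For Theorem 1 we need only recover Eq. 12 for a selected core point i. We use the notation of section 3.1, with G the largest gain, so that $\Delta_i\ge G$. By increasing C, we may assume that $D\le\eta$ and that the weights are η-regular at scale 100D. We also have $k/m\le2/3$. Indeed, $3k\ge2m+1$ would give $(k-1)/(m-1)\ge2/3$, and hence $\rho^2>8/27>1/4$.

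The inequality $1+e^{s^2}\ge\sqrt8\,s$ gives $w_{ij}|x_j-x_i|\le(1+w_{ij})/\sqrt8$. Summing over O and using $k\le m-1$, we obtain $|v_i|\le8^{-1/2}+o(1)$. The segment from $x_i$ to $x_i+v_i$ therefore stays within 0.4 of every core point.

At distance s from $x_j$, half of any second derivative of $e^{-|x-x_j|^2}$ in a unit direction is at most $(2s^2-1)e^{-s^2}$. This is always below 0.45, and it is below −0.5 for $s\le0.4$. Hence $\sum_{j\ne i}e^{-|x-x_j|^2}$ is concave along the segment, and

$$G\le\Delta_i\le2F_i\cdot v_i=2G_i.$$

Lemma 1 now gives

$$(2^{-1/2}-o(1))\theta\le|v_i|\le2D+(2/3+o(1))\theta.$$

For small η this implies $\theta\le60D$ and $|v_i|\le100D$. We may therefore apply Eq. 5 to the move in Eq. 17:

$$\Delta_i-G_i\le\eta|v_i|\sum_{j\ne i}\big(2w_{ij}|x_j-x_i|+3|v_i|\big).$$

By Eq. 8 and Lemma 1, the sum is $O(P+qD+q\theta)=O(q\theta)$. Thus $G_i\ge(1-o(1))G$, which is Eq. 12. ∎

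### 3.6 Stopping Criterion and Several Clusters

Under a Gaussian kernel, distinct clusters never cease to attract each other. We therefore stop when the gains are small.

**Theorem 4** *For every $\delta\in(0,1)$ there is C with the following property. Let the dataset consist of k arbitrary points and of disjoint clusters, each with at least $m\ge2$ points and diameter at most $D_0$, where $\rho(k,m)\le1-\gamma/2-\delta$. Run Algorithm 1 with a fixed Gaussian bandwidth $h\ge CD_0$. Stop when all gains are below $N\tau^2$, where $0<\tau\le h$. Suppose that the distances between the initial centroids are at least*

$$Ch\big(h/\tau+\sqrt{\ln(N/m)}\big).$$

*Then the algorithm makes at most $Nh^2/(2\gamma(2-\gamma)\tau^2)$ moves. Every cluster stays within $CD_0$ of its initial centroid, and its final diameter is at most $3\tau\sqrt{N/(m-1)}$.*

*Proof.* The number of moves follows from Eq. 4 and $0\le E\le N^2h^2/2$.

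Give each cluster its own core, and let O be the points in no core. We show that Lemma 1 holds for each core I, provided that $G\ge N\tau^2$ and that all cores lie within h of their initial centroids. The first condition gives $\theta\ge\tau$.

Let 4L be the separation in the statement. For large C we have $L\ge2h$, $h^2/L\le\eta\tau$ and $(L/h)^2\ge2\ln(N/m)$. Using $te^{-t/2}\le1$ with $t=L^2/h^2$, we get

$$Ne^{-L^2/h^2}\le\eta m,\qquad NLe^{-L^2/h^2}\le\eta m\theta.\tag{18}$$

So all points at distance at least L from a location together contribute at most ηm to its total weight, and at most ηmθ to the sum of the sizes of the forces on it. The other cores are at least 3L from I and from μ. They therefore change $p_l$ by $o(q)$ and Eq. 9 by $o(q\theta)$.

In Eq. 10, replace $u_j$ by $u(x_j)$, where

$$u(x)=\chi(|x-\mu|)\,\frac{x-\mu}{|x-\mu|},\qquad u(\mu)=0.$$

Here χ equals 1 on $[0,L]$, equals 0 on $[2L,\infty)$, and is linear in between. Three errors arise.

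- The function $\chi(r)+r/L$ is positive and nondecreasing, so $u(x)+(x-\mu)/L$ is a subgradient of a convex function. Each pair within O thus contributes at most $w_{jj'}|x_j-x_{j'}|^2/L\le h^2/L\le\eta\theta$ to $\sum_jF_j\cdot u(x_j)$.
- Only points with $r_j<2L$ enter the sums. By Eq. 18, the other cores add at most ηm to the total weight of each such point and at most ηmθ to its force.
- By Eq. 18, the cutoff removes at most ηmθ from P.

After division by $|I|q$, these errors add $o(\theta)$ to Eq. 11. The rest of the proof of Lemma 1 is unchanged.

Lemma 2 and the induction in Theorem 1 now apply to all cores until the algorithm stops. They keep each core within $O_\delta(D_0)$ of its initial centroid. For large C this is at most h, as required above. At the stopping time, Lemma 1 with $G=N\tau^2$ gives $D\le3\theta\le3\tau\sqrt{N/(m-1)}$. ∎

## 4 Comparison with MS and BMS

We compare the three algorithms on a dataset that can be solved by hand. Put m clean points at the origin and k noise points at distance M, where $1\le k<m$. Use the Gaussian weight with bandwidth h. Below the threshold, Theorem 1 with $D_0=0$ shows that EMS never displaces a clean point.

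For MS, take $M=h$. The first iteration moves each clean point by $kh/(em+k)$. The MS map is increasing on the line, so later iterations only add to this error. BMS makes the same first step, and so does the random-order method of [6] whenever it starts with a clean point.

For BMS, each of the two groups remains coincident. At distance s, with $w=e^{-s^2/h^2}$, the clean and noise groups advance by

$$\frac{kw}{m+kw}\,s\qquad\text{and}\qquad\frac{mw}{k+mw}\,s,$$

respectively. These steps sum to at most s, their ratio is at least $k^2/m^2$, and s tends to zero. The clean points therefore travel at least $k^2M/(k^2+m^2)$. This is unbounded in M even for $k=1$.

Table 1 lists the resulting breakdown points.

| Algorithm | BMS | EMS, γ = 1.5 | EMS, γ = 1 | EMS, γ = 0.5 | EMS, γ = 0.1 |
|---|---|---|---|---|---|
| Breakdown point | 0 | 28.4% | 38.6% | 45.2% | 49.1% |

**Table 1.** Worst-case breakdown points for the Gaussian kernel as N → ∞. No translation equivariant location estimator exceeds 50% [8].

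## 5 Conclusions

This paper proves that the selection rule of EMS protects a tight cluster from arbitrary noise. Below an explicit threshold, and for bandwidths above a constant multiple of the cluster diameter, the error is controlled by that diameter alone. Above the threshold, the error is unbounded in the worst case. Shortening the step brings the breakdown point arbitrarily close to one half.

The results have limits. Our constant C grows rapidly near the threshold, and the case $\rho=1-\gamma/2$ is not decided. Kernels with a discontinuous truncation are not covered. Neither is the particular bandwidth update of [3], which changes only the bandwidth of the moved point and need not satisfy the conditions of Lemma 3.
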